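# Multi-Step LMI Tests with A Priori Accuracy for Discrete-Time Affine LPV Systems with Bounded Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the decay rate of discrete-time linear parameter-varying systems with affine dependence, whose parameters and parameter increments lie in boxes. The partial-convexity test of Cox, Weiland, and Tóth is only sufficient, and we show that it can miss the true worst-case rate $\rho$ by an arbitrarily large factor. We replace it by finite sets of linear matrix inequalities in the same unknowns, indexed by a grid density $N$ and a horizon $T$. If every parameter can both increase and decrease, the certified rate lies between $\rho$ and $\rho\exp\big(2/\sqrt N+(\ln n+32\tau)/(2T)\big)$. Here $n$ is the state dimension and $\tau$ is the time that the slowest parameter needs to cross its range. This factor depends neither on the system matrices nor on the number of parameters. For $T=1$, the test recovers the best rate of any affine Lyapunov function within a factor $\sqrt{1+1/N}$. With a piecewise multi-affine Lyapunov matrix, the term in $\tau$ disappears. For symmetric rate bounds, a fixed number of parameters, and fixed accuracy, that test has size polynomial in $n$ and $\tau$. An additional sampling step covers constant and monotone parameters. Examples show that none of the three error terms can be omitted.

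## I. Introduction

The stability of a *linear parameter-varying* (LPV) system depends on how fast its parameters move, as well as on their range. Tests in the form of *linear matrix inequalities* (LMIs) can exploit rate bounds. When such a test fails, however, one would like to know whether the system or the test is at fault. This requires a bound on the conservatism of the test.

The Lyapunov conditions for a rate-bounded system form an infinite family of LMIs. Techniques that make them finite include 1) partial convexity [1], [2]; 2) slack variables [3], [4]; 3) partitions of the parameter set [5], most recently with piecewise Bernstein certificates in continuous time [6]; and 4) relaxations with path-dependent Lyapunov matrices [7]. Our starting point is the discrete-time theorem of Cox, Weiland, and Tóth [1, Thm. 3]. It certifies a decay rate by vertex LMIs whose only unknowns are the coefficients of an affine Lyapunov matrix.

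Converse results are also available. Path-dependent LMIs for switched systems become feasible at a level that depends on the system [8]. In continuous time, Wirth [9] constructed parameter-dependent Lyapunov norms and studied the continuity of the growth rate. Accuracy guarantees that hold uniformly in the system matrices are known for arbitrary switching [10]–[12]. The closest result to ours is that of Philippe, Essick, Dullerud, and Jungers [13, Thm. 3.2]. For *finitely many* matrices switched by an automaton, they show that a $T$-step LMI gives the growth rate within a factor $n^{1/(2T)}$.

A rate-bounded parameter takes a continuum of values. The result of [13] applies to a gridded model, but it does not control the gridding error, and the usual perturbation estimates for that error involve the system matrices. To our knowledge, no LMI test for rate-bounded LPV systems has been given a relative error bound that is independent of these matrices and tends to zero.

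This paper provides such a test in discrete time. For parameters that can move in both directions, the contributions are as follows.

1. With the unknowns of [1], we obtain a necessary and sufficient family of LMIs for robust stability. Each member has an explicit error bound relative to the *true* worst-case rate. The one-step members recover every affine certificate up to an explicit factor.
2. With one unknown matrix per grid point, the guarantee of [13] extends to continuous rate-bounded parameters, at the cost of a factor $e^{2/\sqrt N}$.
3. Examples match each error term up to constants, in the ranges of $T$ given in Theorem 3.

We also give a guarantee when some parameters are constant or monotone. The main new tools are a universal bound on the effect of enlarging the rate set (Lemma 2) and a universal bound on transient growth (Lemma 4).

Section II describes the systems, and Section III defines the rates to be compared. Section IV contains the tests and their guarantees. Section V gives the examples, and Section VI concludes.

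## II. Linear Parameter-Varying Systems

### A. State-space representation

We study

$$x(t+1)=\mathcal A(p(t))\,x(t),\qquad \mathcal A(p)=A_0+\sum_{i=1}^m p_iA_i, \tag{1}$$

with $x(t)\in\mathbb R^n$ and $t=0,1,\dots$. After an affine change of parameters, the assumption of [1] takes the following form.

**A1.** For all $t$, $p(t)\in\mathbb P=[-1,1]^m$ and $p(t+1)-p(t)\in\mathbb V=\prod_{i}[\underline\nu_i,\overline\nu_i]$, where $-2\le\underline\nu_i\le0\le\overline\nu_i\le2$.

The restrictions on $\mathbb V$ lose nothing. Increments cannot exceed $2$ in modulus, and no infinite trajectory exists if $0\notin\mathbb V$. Except in Section IV-C, we also assume:

**A2.** $\underline\nu_i<0<\overline\nu_i$ for all $i$.

Under A2, put

$$\nu_i=\min\{-\underline\nu_i,\overline\nu_i\},\qquad \nu=\min_i\nu_i,\qquad \tau=2/\nu\ge1 .$$

### B. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\succ,\succeq$ refer to the semidefinite order. A function is *multi-affine* if it is affine in each scalar variable separately.

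Let $\mathbb W$ be a box containing $0$. A *$\mathbb W$-path* is a sequence $w=(w_0,w_1,\dots)$ in $\mathbb P$ with all increments in $\mathbb W$. A finite path can always be prolonged by repeating its last entry. We write

$$\Phi_T(w)=\mathcal A(w_{T-1})\cdots\mathcal A(w_0),\qquad \Phi_0(w)=I.$$

## III. Worst-Case Rate and Affine Quadratic Stability

**Definition 1 (Worst-case rate).** Let

$$\rho(\mathbb W)=\lim_{T\to\infty}\ \max_{\mathbb W\text{-paths }w}\|\Phi_T(w)\|^{1/T},\qquad \rho=\rho(\mathbb V). \tag{2}$$

The limit exists by submultiplicativity. The number $\rho$ is the infimum of all $\alpha>0$ for which a uniform estimate $\|x(t)\|\le C\alpha^t\|x(0)\|$ holds under A1.

All solutions tend to zero if and only if $\rho<1$. Indeed, if they do, every infinite $\mathbb V$-path has a time $T$ with $\|\Phi_T\|<1/2$. These paths form a compact, shift-invariant set, so the times can be chosen bounded and the estimate can be iterated.

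We use Lyapunov functions $x^\top\mathcal K(p)x$ with $\mathcal K\succ0$ on $\mathbb P$. As in the finite-step approach of [14], their decrease is measured over $T$ steps:

$$\Phi_T(w)^\top\mathcal K(w_T)\Phi_T(w)\preceq\alpha^{2T}\mathcal K(w_0). \tag{3}$$

**Definition 2 (Affine quadratic rate).** The number $\alpha_{\rm AQS}$ is the infimum of all $\alpha>0$ for which some affine $\mathcal K(p)=K_0+\sum_ip_iK_i$, positive definite on $\mathbb P$, satisfies (3) with $T=1$ on all $\mathbb V$-paths. The system is *affinely quadratically stable* (AQS) if $\alpha_{\rm AQS}<1$.

The conclusion of [1, Thm. 3] is this inequality with $\alpha^2=1-\epsilon$, imposed there also for increments that leave $\mathbb P$. Hence every rate certified by that theorem is at least $\alpha_{\rm AQS}$. The same holds for any other method that produces a one-step affine Lyapunov matrix.

## IV. Stability Tests with Guaranteed Accuracy

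### A. Relaxation by gridding

We use Chebyshev's extrapolation inequality in the following form. Extremal inequalities of a related kind were applied to the time discretization of switched systems in [15].

**Lemma 1 (Extrapolation).** Let $F$ be a polynomial of degree at most $D$ with values in a real normed space, and let $s\ge1$. Then

$$|F(1)|\le e^{2D\sqrt{s-1}}\max_{0\le\lambda\le1/s}|F(\lambda)|.$$

*Proof.* By applying a norming functional for $F(1)$, we may take $F$ to be scalar. A real polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded at $z\ge1$ by the Chebyshev polynomial $C_D(z)=\cosh(D\operatorname{arcosh}z)$; see [16]. Substitute $z=2s\lambda-1$. Finally, $\operatorname{arcosh}(2s-1)\le2\sqrt{s-1}$, because $\cosh y\ge1+y^2/2$. ∎

**Lemma 2 (Enlarging the rate set).** Under A1, for every $s\ge1$,

$$\rho(s\mathbb V)\le e^{2\sqrt{s-1}}\rho(\mathbb V).$$

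*Proof.* Let $w$ be an $s\mathbb V$-path. The sets $\mathbb P$ and $\mathbb V$ are convex and contain $0$, so $\lambda w$ is a $\mathbb V$-path for $0\le\lambda\le1/s$. Apply Lemma 1 to $F(\lambda)=\Phi_T(\lambda w)$, which has degree at most $T$. Then maximize over $w$, take $T$-th roots, and let $T\to\infty$. ∎

From now on, fix an integer $N\ge1$ and put

$$s=1+\frac1N,\qquad h_i=\frac{2}{\lceil4N/\nu_i\rceil},\qquad \mathcal G=\prod_{i=1}^m\{-1,-1+h_i,\dots,1\}.$$

A *grid path* is an $s\mathbb V$-path with entries in $\mathcal G$. Define $\rho_N$ by (2), with the maximum taken over grid paths.

We call $\mathcal K$ *nodal* if it is continuous on $\mathbb P$ and multi-affine on each grid cell. Its values on $\mathcal G$ can be chosen freely and determine it. Every affine function is nodal.

The next lemma is the familiar vertex property of multi-affine maps, in probabilistic form.

**Lemma 3 (Rounding).** Assume A1 and A2. For every finite $\mathbb V$-path $w$, there is a random grid path $\hat w$ with independent entries such that

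$$\mathbb E\,\Phi_T(\hat w)=\Phi_T(w),\qquad \mathbb E\,\mathcal K(\hat w_t)=\mathcal K(w_t)$$

for every nodal $\mathcal K$. Consequently,

$$\rho\le\rho_N\le\rho(s\mathbb V)\le e^{2/\sqrt N}\rho. \tag{4}$$

*Proof.* Round every coordinate of every $w_t$ independently to an endpoint of a grid interval containing it, with probabilities that preserve its mean. The $i$-th coordinate of an increment changes by at most $2h_i\le\nu_i/N$. It therefore stays in $s[\underline\nu_i,\overline\nu_i]$, so $\hat w$ is a grid path.

Both identities follow from independence and multi-affinity. The first shows that $\Phi_T(w)$ is a convex combination of products along grid paths, so $\rho\le\rho_N$. The second inequality in (4) holds by definition, and the third is Lemma 2. ∎

To keep the Lyapunov matrix affine, we need a single norm that works for all parameter values.

**Lemma 4 (Universal transient bound).** Assume A1 and A2, and let $\mathbb W\supseteq\mathbb V$ be a box. For every $\beta>\rho(\mathbb W)$, there is a norm $|\cdot|$ on $\mathbb R^n$ such that

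$$|\Phi_T(w)x|\le e^{16\tau}\beta^T|x|$$

for all $T\ge 0$, all $x$, and all $\mathbb W$-paths $w$.

*Proof.* See the Appendix. ∎

### B. The main result

For given $\alpha>0$ and $N,T\ge1$, the test consists of the finitely many LMIs

$$\begin{aligned}
&\mathcal K(u)\succ0 &&\text{for all }u\in\mathcal G,\\
&\Phi_T(w)^\top\mathcal K(w_T)\Phi_T(w)\preceq\alpha^{2T}\mathcal K(w_0)&&\text{for all grid paths }(w_0,\dots,w_T).
\end{aligned}\tag{5}$$

Let $\alpha^{\rm aff}_{N,T}$ and $\alpha^{\rm nod}_{N,T}$ be the infima of the $\alpha$ for which (5) has an affine or a nodal solution, respectively. Iterating (5) along grid paths gives

$$\rho_N\le\alpha^{\rm nod}_{N,T}\le\alpha^{\rm aff}_{N,T}. \tag{6}$$

**Theorem 1 (Decay rate with a priori accuracy).** Let system (1) satisfy A1 and A2, and let $N,T\ge1$.

(i) If an affine or nodal $\mathcal K$ solves (5), then $\mathcal K\succ0$ on $\mathbb P$, and (3) holds on every $\mathbb V$-path. Moreover,

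$$\|x(t)\|^2\le c^2\,\frac ba\,\alpha^{2t}\|x(0)\|^2 .$$

Here $a$ and $b$ are the smallest and largest eigenvalues of $\mathcal K$ over $\mathcal G$, and $c=\max\{1,\max_{\mathbb P}\|\mathcal A\|/\alpha\}^{T-1}$.

(ii) For the one-step affine test,

$$\alpha_{\rm AQS}\le\alpha^{\rm aff}_{N,1}\le\sqrt{1+1/N}\;\alpha_{\rm AQS}.$$

(iii) For the $T$-step affine test,

$$\rho\le\alpha^{\rm aff}_{N,T}\le\rho\,\exp\Big(\frac2{\sqrt N}+\frac{\ln n}{2T}+\frac{16\tau}{T}\Big).$$

(iv) For the $T$-step nodal test,

$$\rho\le\alpha^{\rm nod}_{N,T}\le\rho\,\exp\Big(\frac2{\sqrt N}+\frac{\ln n}{2T}\Big).$$

*Proof.* The lower bounds in (iii) and (iv) follow from (4) and (6). For their upper bounds we use John's theorem [17]: for every norm on $\mathbb R^n$, there is a $K\succ0$ with

$$x^\top Kx\le|x|^2\le n\,x^\top Kx\quad\text{for all }x. \tag{7}$$

*Part i.* Every $\mathcal K(p)$ is a convex combination of values on $\mathcal G$, so $aI\preceq\mathcal K(p)\preceq bI$. Let $w$ be a $\mathbb V$-path, take $\hat w$ from Lemma 3, and put $X=\Phi_T(\hat w)$. For $Q\succeq0$,

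$$\mathbb E[X^\top QX]-(\mathbb EX)^\top Q\,(\mathbb EX)=\mathbb E\big[(X-\mathbb EX)^\top Q(X-\mathbb EX)\big]\succeq0 .$$

Since $\hat w_T$ is independent of $X$, it follows that

$$\begin{aligned}
\Phi_T(w)^\top\mathcal K(w_T)\Phi_T(w)&\preceq\mathbb E[X^\top\mathcal K(w_T)X]=\mathbb E[X^\top\mathcal K(\hat w_T)X]\\
&\preceq\alpha^{2T}\,\mathbb E\,\mathcal K(\hat w_0)=\alpha^{2T}\mathcal K(w_0).
\end{aligned}$$

Iteration gives $\|x(jT)\|^2\le(b/a)\alpha^{2jT}\|x(0)\|^2$. The remaining steps, of which there are at most $T-1$, account for the factor $c^2$.

*Part ii.* The lower bound follows from Part i. For the upper bound, let $\mathcal K$ and $\alpha$ be as in Definition 2, and let $(u,v)$ be a grid path. Put $q=u+(v-u)/s$. Then $(u,q)$ is a $\mathbb V$-path, and

$$\mathcal K(q)=(1-1/s)\mathcal K(u)+\mathcal K(v)/s\succeq\mathcal K(v)/s.$$

Therefore

$$\mathcal A(u)^\top\mathcal K(v)\mathcal A(u)\preceq s\,\mathcal A(u)^\top\mathcal K(q)\mathcal A(u)\preceq s\alpha^2\mathcal K(u).$$

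Thus the same $\mathcal K$ solves (5) at the rate $\sqrt s\,\alpha$.

*Part iii.* Let $\beta>\rho(s\mathbb V)$. Take the norm of Lemma 4 with $\mathbb W=s\mathbb V$, and choose $K$ as in (7). Every grid path satisfies

$$\Phi_T(w)^\top K\,\Phi_T(w)\preceq n\,e^{32\tau}\beta^{2T}K .$$

So the constant function $\mathcal K=K$ solves (5) with $\alpha^{2T}=ne^{32\tau}\beta^{2T}$. Let $\beta\downarrow\rho(s\mathbb V)$ and use (4).

*Part iv.* We apply the multinorm construction of [13] to the grid. For $\beta>\rho_N$ and $u\in\mathcal G$, define

$$|x|_u=\sup\{\beta^{-L}\|\Phi_L(w)x\|:\ L\ge0,\ w\text{ a grid path with }w_0=u\}.$$

This supremum is finite and defines a norm. Prepending $u$ to paths that start at $v$ shows that $|\mathcal A(u)x|_v\le\beta|x|_u$ whenever $(u,v)$ is a grid path. Choose $\mathcal K(u)$ by applying (7) to $|\cdot|_u$. Then (5) holds with $\alpha^{2T}=n\beta^{2T}$. Let $\beta\downarrow\rho_N$ and use (4). ∎

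**Corollary 1 (Exactness and size).** Assume A1 and A2.

(a) The system is AQS if and only if (5) has an affine solution with $T=1$ for some $N$ and some $\alpha<1$. It satisfies $\rho<1$ if and only if (5) has an affine solution for some $N,T$ and some $\alpha<1$.

(b) Let $0<\varepsilon\le1/2$ and $N=\lceil16/\varepsilon^2\rceil$. The affine test with $T=\lceil(\ln n+32\tau)/\varepsilon\rceil$ gives a value in $[\rho,e^\varepsilon\rho]$. So does the nodal test with $T=\lceil\ln(2n)/\varepsilon\rceil$.

(c) If $\mathbb V=-\mathbb V$, the nodal test in (b) has at most $(4N\tau)^m$ unknown matrices and at most

$$2(4N\tau)^m(4N+9)^{mT}=\tau^m(2n)^{O(m\varepsilon^{-1}\ln(1/\varepsilon))}$$

LMIs, each of order $n$.

*Proof.* Statements (a) and (b) follow directly from Theorem 1. For (c), the $i$-th axis has $\lceil4N/\nu_i\rceil+1\le4N\tau$ grid points. Since $\nu_i\le2$, we have $h_i\ge\nu_i/(2N+1)$. Each grid coordinate therefore has at most $2s(2N+1)+1\le4N+9$ successors. ∎

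**Remark 1.** The affine test has exactly the unknowns $K_0,\dots,K_m$ of [1, Thm. 3]. Its accuracy is paid for in the number of constraints, which is exponential in $mT$. The test of [1] needs only $4^m+m2^m$ LMIs.

### C. Generalization to constant and monotone parameters

We now drop A2. Let $\theta\in[-1,1]^k$ collect the $k\ge1$ parameters with $\underline\nu_i=0$ or $\overline\nu_i=0$. Freezing $\theta$ gives an affine system $\mathcal A(\cdot,\theta)$ in the other parameters, and this system satisfies A2. Denote its grid by $\mathcal G$ and its rates by $\rho(\theta)$, $\rho_N(\theta)$, and $\alpha^{\rm nod}_{N,T}(\theta)$. If $k=m$, the grid is a single point, and (4), (6), and Theorem 1(iv) hold with the same proofs.

For an integer $L\ge1$, put

$$d=n\,\#\mathcal G,\qquad M=4d^4L,\qquad \Gamma=2^{9+k/2}d^6,$$

$$\Theta=\Big\{\cos\frac{(2j-1)\pi}{2M}:1\le j\le M\Big\}^k .$$

**Theorem 2 (Arbitrary rate boxes).** Under A1, the number $\hat\alpha=\Gamma^{1/L}\max_{\theta\in\Theta}\alpha^{\rm nod}_{N,T}(\theta)$ satisfies

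$$\rho\le\hat\alpha\le\rho\,\exp\Big(\frac2{\sqrt N}+\frac{\ln n}{2T}+\frac{\ln\Gamma}{L}\Big).$$

The proof uses two published inequalities. Write $r(B)$ for the spectral radius of $B$.

- *Breuillard* [18, Thm. 5], making an inequality of Bochi [19] explicit. If a finite set of $d\times d$ matrices has joint spectral radius $\sigma$, then some product $B$ of $j$ of its elements, with $1\le j\le2d^3$, satisfies $r(B)^{1/j}\ge\sigma/(2^8d^5)$.
- *Ehlich and Zeller* [20]. The maximum modulus on $[-1,1]$ of a real polynomial of degree $D<M$ is at most $1/\cos(D\pi/(2M))$ times its maximum modulus at the $M$ zeros of $C_M$.

*Proof.* The upper bound follows from Theorem 1(iv) and $\rho(\theta)\le\rho$. The lower bound is proved in two parts.

*Part i: $\rho\le\sup_\theta\rho(\theta)$.* Let $\sup_\theta\rho(\theta)<\beta<\gamma$. For each $\theta$, there is a horizon $t_\theta$ such that $\|\Phi_{t_\theta}\|<\beta^{t_\theta}$ on all paths frozen at $\theta$. This inequality persists in a neighborhood of $\theta$. A finite subcover gives a constant $C$ such that $\|\Phi_t\|\le C\beta^t$ for all $t$ and all paths with constant $\theta$.

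Fix $t$ with $C\beta^t<\gamma^t$. Replacing the $\theta$-component of a path by its initial value leaves a $\mathbb V$-path. By uniform continuity, there is thus an $\eta>0$ such that $\|\Phi_t\|\le\gamma^t$ on every block of length $t$ on which $\theta$ has total $\ell_1$-variation at most $\eta$.

Each coordinate of $\theta$ is monotone, so the variation along a whole path is at most $2k$. At most $2k/\eta$ disjoint blocks are therefore exceptional, and they contribute a bounded factor. Hence $\rho\le\gamma$, which proves the claim.

*Part ii: sampling.* Put $R=\max_{\theta\in\Theta}\rho_N(\theta)$, and fix $\theta^*\in[-1,1]^k$. Consider the Kronecker lift (see [21] and [13, Sec. 3.5])

$$S(\theta)=\{(e_ve_u^\top)\otimes\mathcal A(u,\theta):\ (u,v)\text{ a grid path}\}\subset\mathbb R^{d\times d},$$

where the $e_u$ are the unit vectors of $\mathbb R^{\mathcal G}$. A product of these matrices vanishes unless it follows a grid path, in which case it has the norm of the corresponding $\Phi$. So the joint spectral radius of $S(\theta)$ is $\rho_N(\theta)$.

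Apply Breuillard's inequality to the set of $L$-fold products from $S(\theta^*)$. It gives $1\le j\le2d^3$ and a fixed word of $jL$ factors whose product $B(\theta)$ satisfies

$$\rho_N(\theta^*)^L\le2^8d^5\,r(B(\theta^*))^{1/j}. \tag{8}$$

Write $\det(zI-B(\theta))=z^d+\sum_{l=1}^dc_l(\theta)z^{d-l}$. Each $c_l$ is a real polynomial of degree at most $ljL\le M/2$. On $\Theta$ we have $r(B(\theta))\le R^{jL}$, and hence $|c_l(\theta)|\le(dR^{jL})^l$. Applying the Ehlich–Zeller inequality in each of the $k$ variables gives

$$|c_l(\theta^*)|\le2^{k/2}(dR^{jL})^l .$$

The roots of a monic polynomial have modulus at most $2\max_l|c_l|^{1/l}$. Thus $r(B(\theta^*))\le2^{1+k/2}dR^{jL}$, and (8) yields $\rho_N(\theta^*)\le\Gamma^{1/L}R$.

Together with Part i, (4), and (6), this proves $\rho\le\Gamma^{1/L}R\le\hat\alpha$. ∎

**Remark 2.** Theorem 2 certifies the rate through finitely many independent LMI problems. Unlike Theorem 1, it does not return one Lyapunov function for the whole parameter box.

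## V. Examples and Lower Bounds

All examples have one parameter and $\mathbb V=[-\nu,\nu]$. The first shows how conservative the test of [1] can be. The others correspond to the three error terms in Theorem 1(iii).

**Theorem 3 (Lower bounds).**

(a) For every $0<\nu\le2$, there is a system with $n=3$, $\rho=\sqrt{3\nu}$, and $\alpha_{\rm AQS}\ge1$.

(b) For every $N$, there are a system and a rate bound with $\rho>0$ and $\alpha^{\rm nod}_{N,T}\ge e^{1/(2\sqrt N)}\rho$ for all $T$.

(c) Let $\tau=12J$ for an integer $J\ge10$. There is a system with $n=7$ and $\rho>0$ that has the following property. If a polynomial $\mathcal K$ of degree at most $\tau/120$ is positive definite on $\mathbb P$ and satisfies (3) on all $\mathbb V$-paths, then

$$\alpha\ge\rho\,\exp\Big(\frac{\tau}{240T+40\tau}\Big).$$

In particular, $\alpha^{\rm aff}_{N,T}$ obeys this bound for all $N$ and $T$.

(d) For positive integers $r,T$ with $2r+1\le T\le2^r$, there is a system with $\nu=2$, $n\le5\cdot2^r$, $\rho=1$, and $\alpha^{\rm nod}_{N,T}\ge2^{r/(2T)}$ for all $N$.

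*Proof.* Parts a–c share a construction. Let $f$ be multi-affine in $L$ scalar variables, and write

$$f(w_0,\dots,w_{L-1})=\langle \varphi,(1,w_0)\otimes\cdots\otimes(1,w_{L-1})\rangle.$$

Take the state space $X_0\oplus\dots\oplus X_{L-1}$, where $X_t=(\mathbb R^2)^{\otimes t}$ and $X_0$ is spanned by a unit vector $x_\circ$. Its dimension is $2^L-1$. For $t<L-1$, let $\mathcal A(p)$ send $y\in X_t$ to $y\otimes(1,p)\in X_{t+1}$. Let it send $y\in X_{L-1}$ to $\langle \varphi,y\otimes(1,p)\rangle x_\circ$.

Then $\mathcal A$ is affine and $\Phi_L(w)x_\circ=f(w_0,\dots,w_{L-1})x_\circ$. Every $X_t$ reaches $X_0$ within $L-1$ steps. Hence $\rho^L$ is the largest growth rate, per block, of products of $|f|$ over consecutive blocks of a $\mathbb V$-path.

*Part a.* Take $f=3(w_1-w_0)$, so that

$$\mathcal A(p)=\begin{bmatrix}0&3p&-3\\1&0&0\\p&0&0\end{bmatrix}.$$

We have $|f|\le3\nu$, with equality on the path alternating between $\pm\nu/2$. Thus $\rho^2=3\nu$.

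Let $\mathcal K$ and $\alpha$ be as in Definition 2. Constant paths are admissible, so $\mathcal A(p)$ has norm at most $\alpha$ in the metric $\mathcal K(p)$. Affinity and positivity give $\mathcal K(\pm\frac12)\preceq3\mathcal K(\mp\frac12)$. The product $\mathcal A(\frac12)\mathcal A(-\frac12)$ therefore has norm at most $3\alpha^2$ in the metric $\mathcal K(-\frac12)$. It has the eigenvalue $3$, so $\alpha\ge1$.

*Part b.* Fix $\ell\ge1$. Form a multi-affine function $g(z_1,\dots,z_\ell)$ from $C_\ell(z)$ by replacing each power $z^j$ with $z_1\cdots z_j$. On the diagonal of $[-1,1]^\ell$, we have $|g|\le1$. Choose a multiple $H$ of $\ell$ so large that $|g|\le2$ at all points of this cube whose coordinates differ by at most $2\ell/H$. Put $L=2H$, $\nu=1/(2H)$, and

$$z_t=\frac{w_{t+H}-w_t}{H\nu}\quad(0\le t<H),\qquad f=\prod_{j=0}^{H/\ell-1}g(z_{j\ell},\dots,z_{j\ell+\ell-1}).$$

The $z_t$ involve disjoint pairs of variables, so $f$ is multi-affine. On a $\mathbb V$-path, $|z_t|\le1$ and $|z_{t+1}-z_t|\le2/H$. Hence $|f|\le2^{H/\ell}$ and $\rho\le2^{1/(2\ell)}$.

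The grid step is $\nu/(2N)$, which divides $s\nu$. Consider the path that starts at $-1$ and alternately rises and falls for $2H$ steps, with slope $\pm s\nu$. It is a grid path, and on each block all $z_t$ equal $s$ or all equal $-s$. Hence $\rho_N\ge C_\ell(s)^{1/(2\ell)}$. By (4), $\rho>0$, and

$$\rho_N/\rho\ge\big(C_\ell(s)/2\big)^{1/(2\ell)}\longrightarrow e^{\frac12\operatorname{arcosh}s}\qquad(\ell\to\infty).$$

The limit exceeds $e^{1/(2\sqrt N)}$, because $\cosh(1/\sqrt N)<1+1/N$. Choose $\ell$ large and use (6).

*Part c.* Here $\nu=1/(6J)$. Take $L=3$ and $f=2+\xi$, where $\xi=(w_2-w_0)/\nu$. On a $\mathbb V$-path, $|\xi|\le2$ and $(w_3-w_0)/\nu\ge\xi-1$. Therefore

$$0\le f\le3e^{(\xi-1)/3}\le3e^{(w_3-w_0)/(3\nu)}.$$

The exponents telescope over consecutive blocks, so $\rho^3\le3$.

A block can realize any displacement $w_3-w_0=\eta\nu$, $0\le\eta\le3$, with $f\ge3$. For $\eta\le2$, use the increments $\nu/2,\nu/2,(\eta-1)\nu$, which give $f=3$. For $\eta>2$, use $\nu,\nu,(\eta-2)\nu$, which give $f=4$. Repeating the block with $\eta=0$ shows that $\rho^3=3$.

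Put $\kappa(p)=x_\circ^\top\mathcal K(p)x_\circ>0$. This polynomial has degree at most $J/10$. Let $q$ maximize it on $[0,\frac12]$. Lemma 1, applied on $[0,\frac12]$ to $F(\lambda)=\kappa(\frac12-\lambda)$, gives $\kappa(-\frac12)\le e^{J/5}\kappa(q)$.

The distance from $-\frac12$ to $q$ lies between $3J\nu$ and $6J\nu$. It can be covered by at most $2J$ of the above blocks, at least $J$ of which have $\eta=3$. Let $T'$ be the least multiple of $T$ with $T'\ge2J$, so that $T'<T+2J$. Append blocks with $\eta=0$ until there are $T'$ blocks. The resulting path stays in $[-\frac12,\frac12+\nu]$. Iterating (3) over its $3T'$ steps gives

$$(4/3)^{2J}\rho^{6T'}\kappa(q)\le\alpha^{6T'}\kappa(-\tfrac12)\le\alpha^{6T'}e^{J/5}\kappa(q).$$

Consequently,

$$\ln\frac\alpha\rho\ge\frac{J\,(\ln(4/3)-1/10)}{3T'}\ge\frac{J}{20(T+2J)}=\frac{\tau}{240T+40\tau}.$$

Since $J\ge10$, affine functions are included, and Theorem 1(i) gives the claim for $\alpha^{\rm aff}_{N,T}$.

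*Part d.* We adapt the known tightness of the ellipsoidal factor $\sqrt n$ under arbitrary switching [10]. Let $H=2^r$. Use $T$ cyclically connected layers, starting and ending with $X_0=\mathbb R^H$. The successive maps are:

- one identity map;
- $r$ halving maps $(y',y'')\mapsto\frac{1+p}2y'+\frac{1-p}2y''$;
- $T-2r-1$ identity maps on $\mathbb R$;
- $r$ doubling maps $y\mapsto y\otimes(1,p)$.

The total dimension is at most $4H+T\le5H$. All maps are nonexpansive in the maximum norm, and for $p=1$ they send all-ones vectors to all-ones vectors. Thus $\rho=1$.

Consider grid paths with $w_0=w_T=1$ and all other entries equal to $\pm1$. On $X_0$, their products include every matrix $y_ie_j^\top$, where $y_1,\dots,y_H$ are the columns of the Sylvester–Hadamard matrix. Let $Q\succ0$ be the $X_0$-block of $\mathcal K(1)$. Evaluating (5) at $e_j$ gives $y_i^\top Qy_i\le\alpha^{2T}Q_{jj}$. Average over $i$ and $j$, using $\sum_iy_iy_i^\top=HI$. This gives $\operatorname{tr}Q\le\alpha^{2T}\operatorname{tr}Q/H$, so $\alpha^{2T}\ge H$. ∎

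**Remark 3.** The system in (a) decays arbitrarily fast as $\nu\to0$, yet no one-step affine Lyapunov function proves its stability. Direct multiplication gives $\|\Phi_3(w)\|\le9\sqrt2\,s\nu$ on grid paths. Hence (5), with $N=1$, $T=3$, and $\mathcal K=I$, proves stability for every $\nu\le1/26$.

**Remark 4.** By (c), a polynomial Lyapunov matrix of degree at most $\tau/120$ can reach the accuracy $e^\varepsilon$ on all systems only if $T\ge\tau/(240\varepsilon)-\tau/6$. The order $\tau/\varepsilon$ of the affine horizon in Corollary 1 is therefore necessary for small $\varepsilon$. The horizon of the nodal test does not depend on $\tau$.

## VI. Conclusion

For discrete-time affine LPV systems whose parameters can move in both directions, the sufficient condition of [1, Thm. 3] has been replaced by a necessary and sufficient family of LMIs in the same unknowns. The conservatism of each member, measured against the true worst-case rate, is bounded independently of the system matrices. Nodal Lyapunov matrices give any fixed accuracy with polynomially many LMIs when the rate bounds are symmetric and the number of parameters is fixed. Sampling extends the accuracy guarantee to constant and monotone parameters. The constants are worst-case and have not been optimized. The continuous-time and $\mathscr L_2$-gain results of [1] are not treated here.

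## Appendix: Proof of Lemma 4

We first build a norm for paths that begin and end near the center of $\mathbb P$. We then move the ends of an arbitrary path toward the center, one dyadic scale at a time.

*The norm.* Call a $\mathbb W$-path $(w_0,\dots,w_{L-1})$ *central* if $\|w_0\|_\infty\le\nu/2$ and $\|w_{L-1}\|_\infty\le\nu/2$. The empty path also counts as central. Since $[-\nu,\nu]^m\subseteq\mathbb W$, the concatenation of two central paths is central. Following Rota and Strang [22], define

$$|x|=\sup\{\beta^{-L}\|\Phi_L(w)x\|:\ L\ge0,\ w\text{ central of length }L\}.$$

The supremum is finite because $\beta>\rho(\mathbb W)$, and it is at least $\|x\|$. It is therefore a norm. By concatenation, its induced operator norm satisfies

$$|\Phi_T(w)|\le\beta^T\quad\text{for every central path of length }T. \tag{9}$$

*The scales.* Fix $T\ge1$, and put $\delta(t)=\min\{t,T-1-t\}$. For $j\ge0$, let $\mathcal W_j$ be the set of $\mathbb W$-paths $(w_0,\dots,w_{T-1})$ such that

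$$\|w_t\|_\infty\le2^{j-1}\nu\quad\text{whenever }\delta(t)\le2^j .$$

Put $\mu_j=\max_{w\in\mathcal W_j}|\Phi_T(w)|$. Paths in $\mathcal W_0$ are central, so $\mu_0\le\beta^T$ by (9).

Let $J\ge0$ be the least integer with $2^J\ge\tau$. Then $2^J<2\tau$. Also $2^{J-1}\nu\ge1$, so $\mathcal W_J$ contains all $\mathbb W$-paths of length $T$. We claim that

$$\mu_j\le\exp(2^{j+2})\,\mu_{j-1}\qquad(j\ge1). \tag{10}$$

*Proof of (10).* Let $w\in\mathcal W_j$, and put $\ell=2^{j-1}$ and $c_t=\nu\max\{\delta(t)-\ell,0\}$. Define a sequence $q$ in $\mathbb P$, coordinate by coordinate, by

$$q_{t,i}=\begin{cases}\max\{-c_t,\min\{w_{t,i},c_t\}\},&\delta(t)\le2\ell,\\ w_{t,i},&\delta(t)\ge2\ell.\end{cases}$$

The two formulas agree when $\delta(t)=2\ell$, because then $c_t=\ell\nu\ge\|w_t\|_\infty$.

The sequence $q$ is a $\mathbb W$-path. Indeed, $\delta$ is integer-valued and changes by at most one per step, so any two consecutive times are covered by a common formula. The sequences $w_{t,i}$, $c_t$, and $-c_t$ all have increments in the $i$-th interval of $\mathbb W$. Pointwise minima and maxima preserve this property.

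By convexity, $w^\lambda=q+\lambda(w-q)$ is a $\mathbb W$-path for $0\le\lambda\le1$. If $\delta(t)\le\ell$, then $q_t=0$, and so $\|w^\lambda_t\|_\infty\le\lambda\ell\nu$. Thus $w^\lambda\in\mathcal W_{j-1}$ for $0\le\lambda\le\frac12$.

The paths $q$ and $w$ differ only where $\delta(t)<2\ell$, which holds for at most $4\ell$ values of $t$. Hence $F(\lambda)=\Phi_T(w^\lambda)$ has degree at most $4\ell$, whatever the value of $T$. Lemma 1 on the interval $[0,\frac12]$ gives

$$|\Phi_T(w)|=|F(1)|\le e^{8\ell}\mu_{j-1},$$

which proves (10).

*Conclusion.* Since $\sum_{j=1}^J2^{j+2}<2^{J+3}<16\tau$, iterating (10) gives $\mu_J\le e^{16\tau}\beta^T$. The norm does not depend on $T$, so the lemma follows. ∎
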